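\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cX}{{\mathcal X}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[A short proof of the exhaustion approximation]{A short proof of the exhaustion approximation for null-controls of
Dirichlet Schr\"odinger semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Seelmann and Veseli\'c proved that a weak limit of null-controls along an exhaustion of an open set is a null-control on that set,
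and that the solutions converge weakly as well. Their theorem concerns the heat equation for a Dirichlet Schr\"odinger operator
with vector potential $A\in L^2_{\mathrm{loc}}$ and electric potential $V$, where $V_+\in L^1_{\mathrm{loc}}$ and $V_-$ is in the
Kato class. We give a short proof under the same hypotheses which uses neither path integrals nor convergence of semigroups. If
the solutions are continued beyond the final time, the terminal condition becomes a condition on their support. Both assertions
then follow from weak convergence on the half-line, which is checked by testing against exponentials.
\end{abstract}

\maketitle

\section{Introduction}

Fix a time $T>0$, a self-adjoint operator $H$ on a Hilbert space $\cH$ that is bounded from below, and a bounded operator $B$ from
a second Hilbert space $\cU$ to $\cH$. An initial state $u_0\in\cH$ and a control $f\in L^2((0,T),\cU)$ determine the Cauchy
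problem $\partial_t u+Hu=Bf$, $u(0)=u_0$. Its \emph{mild solution} is defined by Duhamel's formula
\begin{equation}\label{eq:mild}
 u(t)=\ee^{-tH}u_0+\int_0^t\ee^{-(t-s)H}Bf(s)\,\dd s,
\end{equation}
and $f$ is a \emph{null-control} if $u(T)=0$.

The operators of interest here are the following. Take an open set $\Omega\subset\R^d$, a vector potential
$A\in L^2_{\mathrm{loc}}(\Omega,\R^d)$, and a potential $V\colon\R^d\to\R$ whose positive part $V_+$ belongs to
$L^1_{\mathrm{loc}}(\Omega)$ and whose negative part $V_-$ belongs to the Kato class. By definition, the Dirichlet Schr\"odinger
operator $H_\Omega(A,V)$ is the self-adjoint operator on $L^2(\Omega)$ associated with the closure of the lower semibounded form
\begin{equation}\label{eq:form}
 (\varphi,\psi)\mapsto
 \int_\Omega\Bigl(\overline{(-\ii\nabla-A)\varphi}\cdot(-\ii\nabla-A)\psi+V\overline{\varphi}\psi\Bigr)\,\dd x,
 \quad \varphi,\psi\in C_c^\infty(\Omega);
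\end{equation}
see, e.g.,~\cite[Section~2]{HS04}. The control acts on a measurable set $\omega\subset\Omega$, which leads to the system
\begin{equation}\label{eq:system}
 \partial_t u(t)+H_\Omega(A,V)u(t)=\chi_\omega f(t)\quad\text{ for }\quad 0<t<T,\quad u(0)=u_0.
\end{equation}

Following a suggestion in~\cite{EV18}, Seelmann and Veseli\'c~\cite{SV20} determined what happens to null-controls
for~\eqref{eq:system} when $\Omega$ runs through an exhaustion of a given open set. The aim of this note is a simpler proof of
their theorem.

\subsection{The main result}\label{subsec:main}
Let $\Gamma\subset\R^d$ be open, and let $A$ and $V$ satisfy the above hypotheses with $\Omega=\Gamma$. By an \emph{exhaustion} of
$\Gamma$ we mean a sequence of open sets $\Gamma_n\subset\Gamma$ such that each compact subset of $\Gamma$ lies in $\Gamma_n$ for
all large $n$. Functions on subsets of $\Gamma$ are always extended by zero.

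\begin{theorem}[{cf.~\cite[Theorem~1.1]{SV20}}]\label{thm:main}
 With $\Gamma$, $A$, and $V$ as above, fix an exhaustion $(\Gamma_n)_n$ of $\Gamma$, a measurable set $S\subset\R^d$, and
 $\tilde u\in L^2(\Gamma)$. Assume that, for every $n\in\N$, the system~\eqref{eq:system} with
 \begin{equation*}
  (\Omega,\omega,u_0)=(\Gamma_n,\Gamma_n\cap S,\tilde u|_{\Gamma_n})
 \end{equation*}
 has a null-control $f_n\in L^2((0,T),L^2(\Gamma_n\cap S))$, with mild solution $u_n$. Assume further that $f_n\to f$ weakly in
 $L^2((0,T),L^2(\Gamma))$, where $f\in L^2((0,T),L^2(\Gamma\cap S))$.

 Then $f$ is a null-control for~\eqref{eq:system} with $(\Omega,\omega,u_0)=(\Gamma,\Gamma\cap S,\tilde u)$, and its mild solution
 $u$ satisfies $u_n\to u$ weakly in $L^2((0,T),L^2(\Gamma))$.
\end{theorem}

The statement in~\cite{SV20} is the case $\Gamma_n=\Gamma\cap(-L_n/2,L_n/2)^d$ with $L_n\nearrow\infty$.

Closed balls in $L^2((0,T),L^2(\Gamma\cap S))$ are weakly sequentially compact. Hence the theorem has the following consequence,
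on which the applications to thick and to equidistributed control sets in~\cite[Section~2]{SV20} rest.

\begin{corollary}[{cf.~\cite[Corollary~1.3]{SV20}}]\label{cor:main}
 In Theorem~\ref{thm:main}, replace the weak convergence of $(f_n)_n$ by the assumption that all $f_n$ have norm at most some
 $c<\infty$. Then a subsequence converges weakly to a null-control on $\Gamma$ of norm at most $c$, and the mild solutions
 converge weakly along this subsequence.
\end{corollary}

The obstacle in proving Theorem~\ref{thm:main} is that the condition $u_n(T)=0$ refers to a single time, which weak convergence
in $L^2((0,T),L^2(\Gamma))$ does not detect. In~\cite{SV20} this is overcome by proving that the semigroups converge strongly, by
means of the Feynman--Kac--It\^o formula, and deducing that $u_n(t)\to u(t)$ weakly for each $t$. The convergence of the
semigroups can also be taken from convergence theorems for forms, see~\cite{Sim78,CtE18,VV24}.

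We bypass both steps. Switch the control off at time $T$ and let the system run on. Then the control is a null-control precisely
if the solution vanishes on all of $(T,\infty)$, and this property does pass to weak limits in $L^2$. Moreover, on the half-line
it suffices to test against exponentials in time, and doing so turns the evolution equation into a stationary one. A closer
comparison with the other approaches is made in Remark~\ref{rem:compare} below.

\begin{remark}
 Our argument is qualitative. It gives Theorem~\ref{thm:main} in full, but not the Gaussian bounds on semigroup differences that
 are obtained along the way in~\cite[Lemma~3.1]{SV20}.
\end{remark}

The proof occupies two short sections. Section~\ref{sec:laplace} shows that the Laplace transforms of the solutions converge
weakly. Section~\ref{sec:proof} passes to the solutions themselves and concludes.

\section{Approximation of Laplace transforms}\label{sec:laplace}

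From now on we work under the hypotheses of Theorem~\ref{thm:main}. The norm and inner product of $\cH=L^2(\Gamma)$ carry no
subscript, and inner products are linear in the second argument. We use the following elementary criterion twice, once in space
and once in time.
\begin{enumerate}
 \item[(W)] A bounded sequence $(x_n)_n$ in a Hilbert space converges weakly to $x$ if $\langle y,x_n-x\rangle\to0$ for all $y$ in
 a set with dense linear span.
\end{enumerate}

Write $H=H_\Gamma(A,V)$ and $H_n=H_{\Gamma_n}(A,V)$, and let $h$ be the closed form of $H$, with domain $\cV$. The forms of $H_n$
and $H$ are the closures of the same expression~\eqref{eq:form} on $C_c^\infty(\Gamma_n)$ and on the larger space
$C_c^\infty(\Gamma)$, respectively. Thus the form of $H_n$ is the restriction of $h$ to a subspace $\cV_n$ with
$C_c^\infty(\Gamma_n)\subset\cV_n\subset\cV\cap L^2(\Gamma_n)$. We fix $a\ge0$ with $h\ge-a$, so that $H\ge-a$ and $H_n\ge-a$ for
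all $n$.

Since $f_n$ and $f$ vanish outside their control sets, the factor $\chi_\omega$ in~\eqref{eq:system} can be dropped. Put
$f_n(t)=f(t)=0$ for $t\ge T$, and define $u_n(t)$ and $u(t)$ by~\eqref{eq:mild} for \emph{all} $t\ge0$. These functions are
continuous, and~\eqref{eq:mild} gives
\begin{equation}\label{eq:growth}
 \norm{u_n(t)},\,\norm{u(t)}\le M\ee^{at}\quad\text{ with }\quad
 M:=\norm{\tilde u}+\sqrt T\,\sup_n\norm{f_n}_{L^2((0,T),\cH)}.
\end{equation}
Here the supremum is finite and also bounds the norm of $f$, because $f_n\to f$ weakly. We denote Laplace transforms by
$\hat v(\lambda)=\int_0^\infty\ee^{-\lambda t}v(t)\,\dd t$.

The next lemma is obtained by the classical argument for the weak convergence of Galerkin approximations; cf.\ the beginning of the
proof of~\cite[Theorem~3.7]{CtE18}.

\begin{lemma}\label{lem:laplace}
 For every $\lambda\ge a+1$ one has $\hat u_n(\lambda)\to\hat u(\lambda)$ weakly in $\cH$.

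 \begin{proof}
  With the inner product $\langle\varphi,\psi\rangle_\lambda:=h[\varphi,\psi]+\lambda\langle\varphi,\psi\rangle$, the space $\cV$
  is a Hilbert space in which $C_c^\infty(\Gamma)$ is dense, and $\norm{\varphi}\le\norm{\varphi}_\lambda$.

  Fubini's theorem and the formula $\int_0^\infty\ee^{-\lambda t}\ee^{-tH}g\,\dd t=(H+\lambda)^{-1}g$, $g\in\cH$,
  turn~\eqref{eq:mild} into $\hat u(\lambda)=(H+\lambda)^{-1}(\tilde u+\hat f(\lambda))$. Likewise,
  $\hat u_n(\lambda)=(H_n+\lambda)^{-1}(\tilde u|_{\Gamma_n}+\hat f_n(\lambda))$. Therefore $\hat u(\lambda)\in\cV$,
  $\hat u_n(\lambda)\in\cV_n$, and
  \begin{align}
   \langle\varphi,\hat u(\lambda)\rangle_\lambda&=\langle\varphi,\tilde u+\hat f(\lambda)\rangle
   &&\text{for all }\varphi\in\cV,\label{eq:stat}\\
   \langle\varphi,\hat u_n(\lambda)\rangle_\lambda&=\langle\varphi,\tilde u+\hat f_n(\lambda)\rangle
   &&\text{for all }\varphi\in\cV_n.\label{eq:statn}
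  \end{align}
  Since $\norm{\tilde u+\hat f_n(\lambda)}\le M$, the choice $\varphi=\hat u_n(\lambda)$ in~\eqref{eq:statn} yields
  $\norm{\hat u_n(\lambda)}_\lambda\le M$. Each $\varphi\in C_c^\infty(\Gamma)$ belongs to $\cV_n$ for all large $n$, and for these
  $n$ we may subtract~\eqref{eq:stat} from~\eqref{eq:statn} to get
  \begin{equation*}
   \langle\varphi,\hat u_n(\lambda)-\hat u(\lambda)\rangle_\lambda
   =\int_0^T\langle\ee^{-\lambda t}\varphi,f_n(t)-f(t)\rangle\,\dd t\xrightarrow[n\to\infty]{}0.
  \end{equation*}
  By~(W), $\hat u_n(\lambda)\to\hat u(\lambda)$ weakly in $\cV$, and hence in $\cH$.
 \end{proof}
\end{lemma}

\section{Convergence on the half-line and proof of Theorem~\ref{thm:main}}\label{sec:proof}

Set $b:=2a+1$, and let $\cX$ be the space of square integrable $\cH$-valued functions on $(0,\infty)$ with respect to the finite
measure $\ee^{-bt}\,\dd t$. The density argument in the following lemma is the one behind Lerch's uniqueness theorem for the
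Laplace transform; cf.~\cite[Section~1.7]{ABHN01}.

\begin{lemma}\label{lem:halfline}
 One has $u_n\to u$ weakly in $\cX$.

 \begin{proof}
  By~\eqref{eq:growth}, the functions $u_n$ and $u$ have norm at most $M$ in $\cX$. Consider the test functions
  $y(t)=\ee^{-kt}g$ with $k\in\{0,1,2,\dots\}$ and $g\in\cH$. As $b+k\ge a+1$, Lemma~\ref{lem:laplace} gives
  \begin{equation*}
   \langle y,u_n-u\rangle_\cX=\langle g,\hat u_n(b+k)-\hat u(b+k)\rangle\xrightarrow[n\to\infty]{}0.
  \end{equation*}
  By the Weierstrass approximation theorem in the variable $\ee^{-t}\in[0,1]$, every $\eta\in C_c((0,\infty))$ is a uniform limit
  of polynomials in $\ee^{-t}$. Since the measure is finite, the closed linear span of our test functions contains all products
  $\eta(\cdot)g$, so it equals $\cX$. The claim follows from~(W).
 \end{proof}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
 For $t\ge T$ we have $u_n(t)=\ee^{-(t-T)H_n}u_n(T)=0$. The functions vanishing almost everywhere on $(T,\infty)$ form a closed,
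 hence weakly closed, subspace of $\cX$. By Lemma~\ref{lem:halfline} this subspace contains $u$, and continuity gives $u(T)=0$.
 Thus $f$ is a null-control.

 Restriction to $(0,T)$ is a bounded linear map from $\cX$ to $L^2((0,T),\cH)$. Hence Lemma~\ref{lem:halfline} also shows that
 $u_n\to u$ weakly in $L^2((0,T),\cH)$.
\end{proof}

\begin{remark}
 The hypotheses on $A$ and $V$ served only to define the operators. The proof applies verbatim to any symmetric, lower semibounded,
 closable form on $C_c^\infty(\Gamma)$, with $H_n$ defined by the closure of its restriction to $C_c^\infty(\Gamma_n)$. By Hardy's
 inequality this covers, for instance, $A=0$ and $V(x)=-\mu|x|^{-2}$ with $d\ge3$ and $0<\mu<(d-2)^2/4$, where $V_-$ is not in the
 Kato class.
\end{remark}

\begin{remark}[Comparison with other approaches]\label{rem:compare}
 The proof in~\cite{SV20} relies on the Feynman--Kac--It\^o formula for singular vector potentials, a maximal inequality for
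 Brownian motion, and $L^1$-bounds for Schr\"odinger semigroups. These can be traded for form methods. The simplest proof that we
 can assemble from the literature in this way has four steps:
 \begin{enumerate}
  \renewcommand{\theenumi}{\roman{enumi}}
  \item The solutions of the stationary problems converge in norm, that is, the resolvents converge strongly;
        see~\cite[Theorems~3.2 and~4.1]{Sim78}, the proof of~\cite[Theorem~3.7]{CtE18}, or~\cite[Example~5.1]{VV24}.
  \item The semigroups converge strongly, by a Trotter--Kato theorem for degenerate semigroups~\cite{Are01} or by an approximation
        argument in the functional calculus.
  \item The adjoints of the controllability maps converge strongly~\cite[Lemma~4.2]{SV20}.
  \item The solutions converge weakly at each time, in particular at $T$, and then in $L^2((0,T),\cH)$ by dominated
        convergence~\cite[Lemma~4.3]{SV20}.
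 \end{enumerate}
 Lemma~\ref{lem:laplace} is the weak counterpart of~(i), applied directly to the transformed solutions. In place of~(ii)--(iv) we
 need only the density of polynomials, and no limit is taken at a fixed time.

 One could also pass to the limit in the variational formulation of the parabolic problem, as in the Galerkin
 method~\cite[Chapter~XVIII]{DL92}; see~\cite{WZ20} for an exhaustion argument with variational solutions of semilinear heat
 equations. That route needs the equivalence of mild and variational solutions, a parabolic energy estimate, and an
 identification of the values of the limit at $t=0$ and $t=T$. None of these is used above.

 The individual tools in our proof are classical. For the description of mild solutions by their Laplace transforms
 see~\cite[Section~3.1]{ABHN01}, and testing null-controls against exponentials is the starting point of the moment
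 method~\cite{FR71}. What this note adds is the observation that, once the solutions are continued beyond $T$, these tools alone
 give both assertions of Theorem~\ref{thm:main}.
\end{remark}

\end{document}
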